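\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\op}{\mathrm{op}}

\title{A One-Sided Density Proof of Bernstein--von Mises Calibration\\
for Post-Corrected Raw-Score Martingale Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Bernstein--von Mises theorem of Xu, Chen and Jiang
for the hybrid post-corrected raw-score sampler. The draw returned by this
sampler is a Gaussian mixture with centered locations. The inequality
\(e^t\ge1+t\) bounds its density from below, and a one-sided bound between
probability densities already controls their total variation distance. This
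step handles the simulated path and the calibration error together, without
smooth test functions, Gaussian interpolation or perturbation of inverse
matrices. Under the original assumptions, it strengthens weak convergence to
convergence in total variation and reduces the cost of \(M\) simulated steps
from \(\sqrt{M/n}\) to \(M/n\).
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Headings, axes and current directions are recorded as unit vectors. A standard
model for such data is the von Mises--Fisher (vMF) family, whose density on
\(S^{p-1}\) is proportional to \(\exp(c^\top x)\) for a natural parameter
\(c\in\mathbb R^p\). Uncertainty about \(c\) can be quantified without a prior
through the martingale posterior of \citet{fong2023}, in which an estimate is
updated along a simulated sequence of future observations.

Several parametric versions of this construction have been studied.
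\citet{fongyiu2024} precondition score updates by the inverse Fisher
information and obtain a Bernstein--von Mises limit from a martingale central
limit theorem. They also propose completing a truncated path with a Gaussian
draw. \citet{cui2025} study recursions driven by the score itself.
\citet{xu2026} combine raw-score updates, a Gaussian tail and a terminal linear
correction in a sampler called Hybrid MPS-R. Their main calibration result
(their Theorem~3) is a Bernstein--von Mises theorem for this sampler in regular
parametric models.

Their proof, the only one we know of, proceeds in stages. It restricts the path
to an event of high probability, discards the simulated increments using a
derivative bound on a test function, and compares two Gaussian laws by an
interpolation lemma. The covariance difference is then estimated by a
perturbation identity for matrix inverses, and weak convergence is recovered by
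smooth approximation.

In this paper, we compare densities instead. The logarithm of a ratio of
Gaussian densities is quadratic, and its cross term with the simulated path has
mean zero. Applying \(e^t\ge1+t\) and integrating once gives the theorem. We
retain three elementary ingredients from \citet{xu2026}: the split of the draw
into path and tail, the orthogonality of martingale increments, and the tower
property for an independent calibration ensemble.

The lower bound is a known device. \citet[equation (3.5)]{chen2022} obtain it
from Jensen's inequality for centered Gaussian mixtures, and \citet{wu2020} use
it to bound \(\chi^2\) divergences. That centering makes the total variation
error second order is also known \citep[Theorem~2.6]{chen2022}, as are sharp
bounds between centered Gaussians \citep{devroye2018}. Our contribution is to
observe that the lower bound, written with unequal precision matrices, is all
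the Gaussian analysis this theorem needs. We prove it in the form required.

Section~\ref{sec:methodology} defines the sampler, Section~\ref{sec:theory}
states the result, and Section~\ref{sec:conclusion} discusses its scope. The
complete proof occupies Appendices~\ref{app:aux} and~\ref{app:proof}.

\section{Methodology}
\label{sec:methodology}

\subsection{Raw-Score Predictive Resampling}

Consider a model \(\{p(x\mid\theta):\theta\in\Theta\subseteq\mathbb R^p\}\) with
score \(s(x,\theta)=\nabla_\theta\log p(x\mid\theta)\) and Fisher information
\(I(\theta)=\E_\theta\{s(X,\theta)s(X,\theta)^\top\}\). Starting at the maximum
likelihood estimator \(\theta_{n,0}\) computed from \(X_{1:n}\), simulate
\[
 \widetilde X_{n+m}\sim p(\cdot\mid\theta_{n,m-1}),\qquad
 s_{n,m}=s(\widetilde X_{n+m},\theta_{n,m-1}),\qquad
 \theta_{n,m}=\theta_{n,m-1}+\gamma_m s_{n,m},
\]
with \(\gamma_m=(n+m)^{-1}\). For a deterministic horizon \(M=M_n\), the
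displacement and the omitted tail weight are
\[
 D_{n,M}=\sum\nolimits_{m=1}^M\gamma_m s_{n,m},\qquad
 r_{n,M}=\sum\nolimits_{m>M}\gamma_m^2 .
\]

\subsection{Gaussian Tail and Terminal Correction}

Let \(\widehat I_n\) be a positive definite calibration matrix. It is computed
either from the data alone or with the help of a calibration ensemble that,
given the data, is independent of the path above. Write \(\mathcal G_n\) for the
\(\sigma\)-field generated by the data and the ensemble, if there is one. Given
\(\mathcal G_n\), draw \(Z_{n,M}\sim\mathcal N_p(0,r_{n,M}\widehat I_n)\)
independently of the path. Hybrid MPS-R returns
\[
 \theta_n^{\mathrm{hyb,pc}}
 =\theta_{n,0}+\widehat I_n^{-1}(D_{n,M}+Z_{n,M}),
\]
and we study \(Y_n=\sqrt n\,(\theta_n^{\mathrm{hyb,pc}}-\theta_{n,0})\).

\section{Theoretical Guarantees in Total Variation}
\label{sec:theory}

We work under Assumptions~2 and~3 of \citet{xu2026}, restated here. Let
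\(\theta^*\) be an interior point of \(\Theta\), and put
\[
 J=I(\theta^*),\qquad \nu=\mathcal N_p(0,J^{-1}),\qquad
 \Delta_{I,n}=\|\widehat I_n-I(\theta_{n,0})\|_{\op}.
\]
Our convention is \(\dtv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|\).

\begin{assumption}[Local regularity]
\label{assum:local}
There are a compact neighborhood \(K\subset\Theta\) of \(\theta^*\) and positive
constants \(S,L,\lambda\) such that, for all \(\theta,\theta'\in K\):
\begin{enumerate}[(i)]
 \item \(\E_\theta\{s(X,\theta)\}=0\) and \(\sup_x\|s(x,\theta)\|\le S\);
 \item \(\|I(\theta)-I(\theta')\|_{\op}\le L\|\theta-\theta'\|\) and
       \(\lambda_{\min}\{I(\theta)\}\ge\lambda\).
\end{enumerate}
\end{assumption}

\begin{assumption}[Large-sample regularity]
\label{assum:large}
As \(n\to\infty\):
\begin{enumerate}[(i)]
 \item \(\sqrt n(\theta_{n,0}-\theta^*)\) converges in distribution to \(\nu\);
 \item \(\Delta_{I,n}=o_p(1)\), and
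       \(\lambda_{\min}(\widehat I_n)\ge\lambda_{\min}(J)/2\) with probability
       tending to one.
\end{enumerate}
\end{assumption}

\begin{theorem}[Bernstein--von Mises limit for Hybrid MPS-R]
\label{thm:bvm}
Under Assumption~\ref{assum:local}, there is a constant \(C\), depending only on
the model, \(\theta^*\) and \(K\), such that for all \(n\) and \(M\), almost surely,
\begin{equation}
\label{eq:main}
 \dtv\{\mathcal L(Y_n\mid\mathcal G_n),\nu\}
 \le C\Bigl(\Delta_{I,n}+\|\theta_{n,0}-\theta^*\|+\frac{M+1}{n}\Bigr).
\end{equation}
If Assumption~\ref{assum:large} also holds and \(M_n/n\to0\), then
\begin{align}
 \dtv\{\mathcal L(Y_n\mid\mathcal G_n),\nu\}
 &=\mathcal O_p\bigl(\Delta_{I,n}+M_n/n+n^{-1/2}\bigr),\label{eq:rateG}\\
 \dtv\{\mathcal L(Y_n\mid X_{1:n}),\nu\}
 &=\mathcal O_p\bigl(\overline\Delta_{I,n}+M_n/n+n^{-1/2}\bigr)=o_p(1),
 \label{eq:rateX}
\end{align}
where \(\overline\Delta_{I,n}=\E\{\min(\Delta_{I,n},1)\mid X_{1:n}\}\).
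\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{app:proof} has the details. Given \(\mathcal G_n\), the vector
\(Y_n\) is a Gaussian with precision \(\widehat I_n/(nr_{n,M})\), shifted by an
independent centered vector whose second moment is of order at most \(M/n\).
Lemma~\ref{lem:mixture} bounds the distance to \(\nu\) by a multiple of this
second moment plus the error in the precision.
\end{proof}

Theorem~\ref{thm:bvm} yields both conclusions of \citet[Theorem~3]{xu2026}.
First, \eqref{eq:rateX} implies that \(\mathcal L(Y_n\mid X_{1:n})\) converges
weakly to \(\nu\) in probability. Second, expectations of a bounded measurable
\(\psi\) under two laws differ by at most \(2\|\psi\|_\infty\dtv\). Since
\(M_n/n\le\sqrt{M_n/n}\) eventually, \eqref{eq:rateG} gives
\begin{equation}
\label{eq:source}
 \Bigl|\E\{\psi(Y_n)\mid\mathcal G_n\}-\int\psi\,d\nu\Bigr|
 =\mathcal O_p\bigl(\Delta_{I,n}+\sqrt{M_n/n}+n^{-1/2}\bigr).
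\end{equation}
This is their bound, which they state for \(\psi\in C_b^3(\mathbb R^p)\).

\paragraph{Conditioning on the calibration ensemble.}
The statement in \citet{xu2026} writes \(X_{1:n}\) in place of \(\mathcal G_n\)
in \eqref{eq:source}. For data-measurable \(\widehat I_n\) the two are the same.
For an independent ensemble, their proof establishes the rate given
\(\mathcal G_n\) and the weak limit given \(X_{1:n}\), and both are recovered
above. The remaining literal reading, with the ensemble averaged out on the left
but its realized error \(\Delta_{I,n}\) on the right, is false in general.
Appendix~\ref{app:ensemble} gives a counterexample, and \eqref{eq:rateX} is the
corrected form. That appendix also shows that, for their pooled estimator,
\(\overline\Delta_{I,n}\) satisfies the rate they give for \(\Delta_{I,n}\).

\paragraph{Specialization to the vMF model.}
Here the score \(x-\E_c(X)\) is centered and has norm at most \(2\). The
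information \(I(c)=\operatorname{Var}_c(X)\) is smooth in \(c\), and it is
positive definite because the sphere lies in no hyperplane. Thus
Assumption~\ref{assum:local} holds on every closed ball about the true parameter.
For i.i.d.\ vMF data, Assumption~\ref{assum:large}(i) is the classical limit
theorem for exponential families. With \(\widehat I_n=I(c_{n,0})\), the total
variation error is therefore \(\mathcal O_p(M_n/n+n^{-1/2})\). At
\(M_n\asymp\sqrt n\) this is \(\mathcal O_p(n^{-1/2})\), whereas
\eqref{eq:source} gives \(\mathcal O_p(n^{-1/4})\).

\section{Concluding Remarks}
\label{sec:conclusion}

The proof uses the simulated path only through the mean and second moment of its
displacement. From Assumption~\ref{assum:large} it needs only
\(\sqrt n\)-consistency of \(\theta_{n,0}\) and \(\Delta_{I,n}=o_p(1)\).

Like the original theorem, the result concerns the regime \(M_n/n\to0\), where
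the Gaussian tail carries almost all of the variance. We do not claim that the
term \(M_n/n\) is optimal. The fixed-\(n\) results of
\citet[Theorems~1 and~2]{xu2026} address different questions and are neither
used nor reproved here.

\appendix
\section{Appendix}

\subsection{An Auxiliary Result}
\label{app:aux}

\begin{lemma}[One-sided density comparison]
\label{lem:mixture}
Let \(P\) be positive definite and \(G\sim\mathcal N_p(0,P^{-1})\). Let \(R\) be
square integrable and independent of \(G\), with \(\E R=0\). Then
\[
 2\,\dtv\{\mathcal L(R+G),\nu\}
 \le|\log\det P-\log\det J|
 +\|P-J\|_{\op}\operatorname{tr}(J^{-1})+\E(R^\top PR).
\]
\end{lemma}

\begin{proof}
Let \(g\) and \(f\) be the densities of \(R+G\) and \(\nu\). By \(e^t\ge1+t\)
and \(\E R=0\),
\begin{align*}
 \frac{g(y)}{f(y)}
 &=\E\exp\Bigl[\tfrac12\bigl\{\log\det P-\log\det J
      +y^\top Jy-(y-R)^\top P(y-R)\bigr\}\Bigr]\\
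 &\ge1-\tfrac12\bigl\{|\log\det P-\log\det J|
      +\|P-J\|_{\op}\|y\|^2+\E(R^\top PR)\bigr\}.
\end{align*}
Insert this in \(\dtv=\int(1-g/f)_+\,f\), and use
\(\int\|y\|^2f(y)\,dy=\operatorname{tr}(J^{-1})\).
\end{proof}

\subsection{Proof of Theorem \ref{thm:bvm}}
\label{app:proof}

\begin{proof}
Condition on \(\mathcal G_n\), and let \(\eta\) be the quantity in parentheses in
\eqref{eq:main}, which is now a fixed number. Since \(\dtv\le1\), it suffices to
prove \eqref{eq:main} when \(\eta\) is below a small constant
\(\eta_0\in(0,1]\); taking \(C\ge1/\eta_0\) covers all other cases.

\emph{The path.}
Take \(\eta_0\) so small that \(K\) contains the closed ball of radius
\((1+S)\eta_0\) about \(\theta^*\). A step taken from a point of \(K\) has length
at most \(S/n\). By induction, every \(\theta_{n,m}\) with \(0\le m\le M\) lies
within \(\|\theta_{n,0}-\theta^*\|+Sm/n\le(1+S)\eta\) of \(\theta^*\), and hence
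in \(K\). The scores \(s_{n,1},\ldots,s_{n,M}\) are therefore martingale
differences bounded by \(S\), so
\begin{equation}
\label{eq:moments}
 \E D_{n,M}=0,\qquad n\,\E\|D_{n,M}\|^2\le S^2M/n\le S^2\eta .
\end{equation}

\emph{The precision.}
Put \(a=(nr_{n,M})^{-1}\) and \(P=a\widehat I_n\). Comparison with an integral
gives \((n+M+1)^{-1}\le r_{n,M}\le(n+M)^{-1}\), so \(1\le a\le1+\eta\le2\).
Also \(\|\widehat I_n-J\|_{\op}\le(1+L)\eta\) by
Assumption~\ref{assum:local}(ii). Hence
\begin{equation}
\label{eq:precision}
 \|P-J\|_{\op}\le\{2(1+L)+\|J\|_{\op}\}\,\eta .
\end{equation}
Decrease \(\eta_0\) so that the right side is at most \(\lambda/2\). On the ball
of symmetric matrices of radius \(\lambda/2\) about \(J\), all eigenvalues are at
least \(\lambda/2\), and \(\log\det\) is smooth and thus Lipschitz.

\emph{The comparison.}
By construction \(Y_n=R+G\), where
\[
 R=a\sqrt n\,P^{-1}D_{n,M},\qquad
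 G=\sqrt n\,\widehat I_n^{-1}Z_{n,M}\sim\mathcal N_p(0,P^{-1})
\]
are independent. By \eqref{eq:moments}, \(\E R=0\) and
\[
 \E(R^\top PR)=a^2n\,\E(D_{n,M}^\top P^{-1}D_{n,M})\le8S^2\eta/\lambda .
\]
By \eqref{eq:precision}, the other two terms in Lemma~\ref{lem:mixture} are also
at most a constant times \(\eta\). This proves \eqref{eq:main}.

Now \eqref{eq:rateG} follows from
\(\|\theta_{n,0}-\theta^*\|=\mathcal O_p(n^{-1/2})\). Finally, by the tower
property and \(C\ge1\),
\[
 \dtv\{\mathcal L(Y_n\mid X_{1:n}),\nu\}
 \le\E\{\min(C\eta,1)\mid X_{1:n}\}
 \le C\Bigl(\overline\Delta_{I,n}+\|\theta_{n,0}-\theta^*\|+\frac{M+1}{n}\Bigr).
\]
Since \(\E\overline\Delta_{I,n}=\E\min(\Delta_{I,n},1)\to0\), we obtain
\eqref{eq:rateX}.
\end{proof}

\subsection{More Results for Calibration Ensembles}
\label{app:ensemble}

The two calculations below support the remark on conditioning in
Section~\ref{sec:theory}. They are not part of the proof of Theorem~\ref{thm:bvm}.

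\paragraph{The realized error does not control the law given the data.}
Take the vMF model with \(p=2\) and \(M=1\). Draw one calibration observation from
the fitted model, and let \(E_n\) be the event that it falls in a
data-measurable arc of fitted probability \(n^{-1/4}\). Set
\(\widehat I_n=(1+\mathbf 1_{E_n})I(\theta_{n,0})\). Both assumptions hold, and
with probability \(1-n^{-1/4}\) the rate in \eqref{eq:source} equals
\(2n^{-1/2}\).

Let \(\psi(y)=\cos y_1\) and \(v=(J^{-1})_{11}\). When the calibration matrix is
\(kI(\theta_{n,0})\), with \(k\in\{1,2\}\), the path contributes a vector of norm
at most \(2n^{-1/2}\|I(\theta_{n,0})^{-1}\|_{\op}\) to \(Y_n\). The tail has
covariance \(J^{-1}/k+\mathcal O_p(n^{-1/2})\). The corresponding conditional mean
of \(\psi(Y_n)\) is thus \(e^{-v/(2k)}+\mathcal O_p(n^{-1/2})\), and averaging
over \(E_n\) gives
\[
 \E\{\psi(Y_n)\mid X_{1:n}\}-\int\psi\,d\nu
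 =n^{-1/4}\bigl(e^{-v/4}-e^{-v/2}\bigr)+\mathcal O_p(n^{-1/2}).
\]
So \eqref{eq:source} fails when \(\mathcal G_n\) is replaced by \(X_{1:n}\).

\paragraph{The pooled estimator.}
For \(B\) independent calibration paths of length \(M\le n\), the pooled
estimator of \citet{xu2026} is
\[
 \widehat I_n=\frac1B\sum_{b=1}^B\sum_{m=1}^M
 \alpha_m\,s_{n,m}^{(b)}\{s_{n,m}^{(b)}\}^\top,
 \qquad
 \alpha_m=\frac{\gamma_m^2}{\sum_{j\le M}\gamma_j^2}\le\frac4M .
\]
Condition on data for which \(\|\theta_{n,0}-\theta^*\|+(M+1)/n\le\eta_0\), so that
all paths stay in \(K\) as in Appendix~\ref{app:proof}. The matrices
\(s_{n,m}^{(b)}\{s_{n,m}^{(b)}\}^\top-I(\theta_{n,m-1}^{(b)})\) are martingale
differences in \(m\) and independent across \(b\). They are therefore orthogonal
in \(L^2\) for the Frobenius inner product, and each has second moment at most
\(S^4\). Their weighted average has second moment at most
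\(S^4B^{-1}\sum_m\alpha_m^2\le4S^4/(BM)\). In addition,
\(\E\|I(\theta_{n,m-1}^{(b)})-I(\theta_{n,0})\|_{\op}\le LS\sqrt M/n\), by the
Lipschitz condition and the orthogonality used in \eqref{eq:moments}. Hence
\[
 \overline\Delta_{I,n}\le\frac{2S^2}{\sqrt{BM}}+\frac{LS\sqrt M}{n}.
\]
For fixed \(p\), this is the order that \citet[Proposition~1]{xu2026} obtain for
\(\Delta_{I,n}\).

\end{document}
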